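# Ensembles of Probabilistic Regression Trees Collapse to a Single Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic regression trees replace leaf indicators by their convolutions with a density, and consistency results are available for their bagged and boosted versions. In this paper, we determine what these ensembles add to one tree when the density is Gaussian. With high probability, all trees with $K$ leaves that can be cut from a sample of size $n$ lie, up to a superpolynomially small relative error, in one deterministic space of dimension at most $K\log^Cn$. Nothing is assumed about the splitting criterion or the size of the regions. For $K\le n^{1/2-\kappa}$, it follows that a forest of any size, or a boosted model with up to $n^{\log n}$ trees, is essentially one tree with $K\log^Cn$ leaves, and that boosting does not need early stopping. For trees that split regularly on every variable, we obtain upper and lower risk bounds for each regression function. They are those of polynomial regression of degree of order $K^{1/p}$, and are the same for one tree, for forests and for boosting.

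## 1 Introduction

Regression trees [4] are mostly used through random forests [3] and gradient boosting [11]. For standard trees, aggregation enlarges the model considerably. In dimension $p$, a sum of $pk$ stumps can take $(k+1)^p$ values, and a tree reproducing an ensemble may have to be exponentially larger than the ensemble [12]; see also [18].

Probabilistic regression (PR) trees [1] assign a point to each region with a probability given by a noise density, and fit all leaf weights jointly by least squares. Alkhoury, Clausel, Devijver, Gaussier and Seiller [2] study their forests (PR-RF), boosted versions (PR-GBT) and Bayesian sums. They give consistency results, assuming shrinking regions for forests and early stopping for boosting, as in [20]. They examine the effect of aggregation on bias and variance only experimentally.

On the theoretical side, optimal or nearly optimal rates for smooth functions are known for Bayesian sums of soft trees [14] and for balanced forests with polynomial leaves [21]. These upper bounds do not say how large a model an ensemble of greedy smooth trees can reach. Closest in spirit to our results is the flat limit, in which Gaussian kernel methods on a fixed set of points become polynomial methods as the width tends to infinity [10, 5]. Links between Gaussians of fixed width and weighted polynomials are used in [16, 13], and almost sure unisolvence at independent random points is proved in [8]. Our setting needs quantitative bounds at fixed width. They must hold uniformly over exponentially many data-dependent partitions, whose corners are aligned along the cuts.

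In this paper, we show that the capacity of an ensemble of Gaussian PR trees is set by the size of its trees and hardly depends on their number. The main result, Theorem 1, places all trees with $K$ leaves in the same space of nearly $K$ dimensions. It applies to the tree, forest and boosting algorithms of [2] without modification.

Section 2 presents the model and Theorem 1. Section 3 draws the consequences for bagging and boosting. Section 4 determines the bias-variance trade-off under a condition on the splitting variables, and Section 5 concludes. The structural theorems are proved in the appendices.

## 2 Probabilistic regression trees

### 2.1 Model

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$.

**Assumption 1.** $X$ has a density on $I=[0,1]^p$ lying between two positive constants $\rho_-$ and $\rho_+$, and $\mathbb Ef(X)^2\le F_0^2$. The noise is independent of $X$, centered, and has variance $\tilde\sigma^2\in(0,\infty)$.

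A tree $T$ partitions $\mathbb R^p$ by recursive axis-parallel cuts. Each node has a rectangular region $\mathcal R$, whose finite faces lie on the cuts of its ancestors. Set
$$\Psi_{\mathcal R}(x)=\int_{\mathcal R}\phi_\sigma(u-x)\,du,\qquad V(T,\sigma)=\Big\{\sum_{\mathcal R\text{ leaf}}\gamma_{\mathcal R}\Psi_{\mathcal R}:\gamma_{\mathcal R}\in\mathbb R\Big\}.$$
The elements of $V(T,\sigma)$ are the PR trees with structure $T$.

**Assumption 2.** $\phi_\sigma$ is the density of $\mathcal N(0,\operatorname{diag}(\sigma_j^2))$, with $\sigma\in[\sigma_-,\sigma_+]^p$ and $0<\sigma_-\le\sigma_+<\infty$.

All results are uniform in $\sigma$, which may therefore depend on the data and differ between trees.

### 2.2 Estimation and algorithms

We call $T$ a *data tree* if each cut in a direction $j$ is the midpoint of the $j$th coordinates of two distinct observations in the region being split. The greedy algorithm of [2] produces data trees. So does any other criterion that cuts at midpoints, on the sample or on a resample. A data tree has at most $n$ leaves.

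Given the structures, the estimators of [2] are as follows.

- A *PR tree* is the least squares fit of $Y$ in $V(T,\sigma)$.
- A *PR-RF* is an average of $m$ such fits.
- A *PR-GBT* is defined by $\hat f_0=0$ and $\hat f_\ell=\hat f_{\ell-1}+v_\ell$, where $v_\ell$ is the least squares fit of $Y-\hat f_{\ell-1}$ in $V(T_\ell,\sigma_\ell)$.

Throughout, the structures are data trees chosen by arbitrary measurable rules.

### 2.3 A common space for all trees

**Notations.** We write $\|g\|^2=\mathbb Eg(X)^2$, $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$ and $\|g\|_\infty=\sup_I|g|$. Let $\Pi_M$ be the polynomials of degree at most $M$ in each variable, and $E_M(f)=\inf_{q\in\Pi_M}\|f-q\|$. The hyperbolic cross is
$$\Gamma_R=\operatorname{span}\Big\{x^\alpha:\prod_j(\alpha_j+1)\le R\Big\},\qquad \dim\Gamma_R\le R(1+\log R)^{p-1}.$$
Put $\lambda=\lceil\log^2n\rceil$ and let $\Gamma(K)$ be $\Gamma_R$ with $R=K\lambda^{p(2p+3)+1}$.

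Fix a small $\kappa>0$. Constants $c,C>0$ may change from line to line. They depend only on $p$, $\kappa$, the constants in the assumptions, and the integer $L$ of Section 4. Assumptions 1 and 2 are in force and $n$ is large. *With high probability* means on an event determined by the inputs, of probability $1-O(n^{-4})$.

**Theorem 1.** *With high probability, for every $K$, every data tree $T$ with at most $K$ leaves, every $\sigma$ and every $v\in V(T,\sigma)$, the Legendre projection $q$ of $v$ on $\Gamma(K)$ satisfies*
$$\|v-q\|_\infty\le e^{-\log^3n}\,\|v\|.$$

The proof is in Appendix B. One tree already spans $K$ dimensions, so the dimension of $\Gamma(K)$ is optimal up to logarithms. The error is relative to $\|v\|$ and not to the leaf weights, which least squares can make exponentially large.

The theorem relies on the cuts being chosen among polynomially many random values. With unrestricted cuts and equal $\sigma_j$, small boxes on the diagonal give in the limit a Gaussian times any polynomial of degree $cK$ in $x_1+\dots+x_p$. Such functions need not be close to $\Gamma(K)$. The proof shows that no splitting rule can align data cuts precisely enough to produce them.

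## 3 Extension to bagging and boosting

Let $\mathcal P$ be a deterministic finite-dimensional space on which $\|q\|_\infty^2\le n^{1-\kappa}\|q\|^2$. For $K\le n^{1/2-\kappa}$, the Legendre basis shows that $\Gamma(K)$ and $\Pi_{CK^{1/p}}$ have this property. By [7, Theorem 1], with probability at least $1-2n\exp(-cn^\kappa)$,
$$0.9\|q\|^2\le\|q\|_n^2\le1.1\|q\|^2\qquad(q\in\mathcal P).\tag{1}$$
Let $\Omega$ be the event on which (1) holds for these two spaces and the conclusions of Theorems 1 and 4 hold. It has high probability. We set $\operatorname{Risk}(\hat f)=\mathbb E[\mathbf 1_\Omega\|\hat f-f\|^2]$.

### 3.1 An ensemble is one tree

**Theorem 2.** *Let $K\le n^{1/2-\kappa}$. Let $\hat f$ be a PR-RF with any number of trees, or a PR-GBT with at most $n^{\log n}$ trees, each having at most $K$ leaves. On $\Omega$, there are $\hat q\in\Gamma(K)$ and a single PR tree $v$ with at most $K\log^Cn$ leaves such that*
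$$\|\hat f-\hat q\|_\infty+\|\hat f-v\|_\infty\le n^{-\log n}\|Y\|_n.$$

**Proof.** Theorem 1 and (1) give $\|v_\ell\|\le2\|v_\ell\|_n$ for each fitted tree. Projections are contractions and the norm of the boosting residual does not increase, so $\|v_\ell\|_n\le\|Y\|_n$. Summing or averaging in Theorem 1, the projection $\hat q$ of $\hat f$ satisfies
$$\|\hat f-\hat q\|_\infty\le2n^{\log n}e^{-\log^3n}\|Y\|_n.$$
Since $\|\hat f\|_n\le2\|Y\|_n$, we also have $\|\hat q\|_\infty\le n\|Y\|_n$.

Fix $\sigma$, and let $q'$ be $\hat q$ times the Taylor polynomial of $1/\phi_\sigma$ in $\Pi_\lambda$. By (F3) in Appendix A, $\|\hat q-\phi_\sigma q'\|_\infty\le(C/\lambda)^{\lambda/2}\|\hat q\|_\infty$, which is $o(n^{-\log n})\|Y\|_n$. Moreover, $q'$ lies in a hyperbolic cross of dimension $D\le K\log^Cn$.

The index set of this cross is downward closed. Hence $\phi_\sigma q'$ is a combination of the derivatives $\partial^\alpha\phi_\sigma$ over the same set. By finite differences, it is a uniform limit of combinations of the $D$ translates $\phi_\sigma(\cdot-h\alpha)$ as $h\to0$. Each translate is a uniform limit of multiples of $\Psi_{\mathcal R}$ for small boxes $\mathcal R$. Separating the $D$ centers and cutting out a box around each takes $(2p+1)D$ leaves. ∎

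The tree $v$ need not be a data tree. Section 4 gives a version in which it is.

Theorem 2 limits the bias reduction available from aggregation: up to a negligible term, the error is at least the distance from $f$ to $\Gamma(K)$. Suppose for instance that $K$ is bounded, as in the main comparisons of [2], and that $E_M(f)\ge cM^{-s}$. Then the error remains above a negative power of $\log n$ after $n^{\log n}$ rounds of boosting.

### 3.2 Boosting without early stopping

Let $q^*$ be the best approximation of $f$ in $\mathcal P$ for $\|\cdot\|$, and $\zeta=\sup\{\langle Y-q^*,q\rangle_n:q\in\mathcal P,\ \|q\|\le1\}$. Expansion in an orthonormal basis gives
$$\mathbb E\zeta^2\le\tilde\sigma^2\dim\mathcal P/n+n^{-\kappa}\|f-q^*\|^2.\tag{2}$$
For $q,q'\in\mathcal P$, put $a=\|q-q^*\|$, $b=\|q'-q^*\|$ and $\Delta=\|Y-q\|_n^2-\|Y-q'\|_n^2$. Under (1),
$$\Delta\ge0.9a^2-1.1b^2-2\zeta(a+b)\ge0.8a^2-1.2b^2-20\zeta^2.$$
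By Pythagoras' theorem,
$$\|q-f\|^2\le\tfrac32\|q'-f\|^2+25\zeta^2+\tfrac54\Delta.\tag{3}$$

**Theorem 3.** *For a PR-GBT whose trees have at most $K\le n^{1/2-\kappa}$ leaves, and every $m\le n^{\log n}$,*
$$\operatorname{Risk}(\hat f_m)\le2\,\mathbb E\Big[\mathbf 1_\Omega\min_{\ell\le m}\|\hat f_\ell-f\|^2\Big]+\frac{K\log^Cn}{n}.$$

**Proof.** Let $\ell$ attain the minimum. Apply (3) in $\Gamma(K)$ to the polynomials $\hat q_m$ and $\hat q_\ell$ of Theorem 2. The training error does not increase, so $\Delta\le n^{-2}\|Y\|_n^2$. Take expectations and use (2). Its last term is absorbed because $\|f-q^*\|\le\|f-\hat q_\ell\|$. ∎

## 4 Bias-variance trade-off

### 4.1 Trees that use every variable

A converse to Theorem 1 needs a condition, since a tree may ignore a variable. We call a tree *$L$-mixed* if every downward path of $L$ internal nodes uses all $p$ directions, where $L$ is fixed. This is a deterministic counterpart of the conditions on splitting variables in [15, 19]. It does not restrict the cut positions, the balance or the depth.

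For $p=1$, every tree is $1$-mixed. In general, one rule added to the greedy algorithm suffices: if some variable is missing from the last $\ell$ splits above a leaf, that leaf may be split only on a least recently used variable. The resulting tree is $(\ell+p)$-mixed.

**Theorem 4.** *There are $c,C>0$ such that, with high probability, the following holds for every $L$-mixed data tree $T$ with $K\ge n^\kappa$ leaves and every $\sigma$. Put $N=K^{1/p}$.*

*(a) For every $q\in\Pi_{cN}$, there is $v\in V(T,\sigma)$ with $\|v-q\|_\infty\le n^{-cN}\|q\|$.*

*(b) For every $v\in V(T,\sigma)$, its Taylor polynomial $q\in\Pi_{CN}$ satisfies $\|v-q\|_\infty\le n^{-N}\|v\|$.*

The proof is in Appendix C. By (b) and then (a), an ensemble of such trees can be reproduced on *any* $L$-mixed data tree with $C'K$ leaves. The error is at most $n^{-cN}$ times the sum of the norms of its terms.

### 4.2 Risk of trees, forests and boosting

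**Theorem 5.** *Let $n^\kappa\le K\le n^{1/2-\kappa}$ and $N=K^{1/p}$. Let $\hat f$ be a PR tree, a PR-RF of any size, or a PR-GBT with $1\le m\le e^N$, built from $L$-mixed data trees with $K$ leaves. For every $f$,*
$$c\Big(E_{CN}(f)^2+\frac Kn\Big)\le\operatorname{Risk}(\hat f)\le C\Big(E_{cN}(f)^2+\frac Kn\Big).$$

**Proof.** Let $\Pi_d$ and $\mathcal P=\Pi_M$ be the spaces in Theorem 4(a) and (b), and work on $\Omega$. As in Theorem 2, part (b) gives $\hat q\in\Pi_M$ with $\|\hat f-\hat q\|_\infty\le n^{-2}\|Y\|_n$.

Let $q_d$ be the best approximation of $f$ in $\Pi_d$. By (a), a single tree satisfies $\|Y-\hat f\|_n\le\|Y-q_d\|_n+n^{-2}$. This extends to forests by convexity, and to boosting because its training error does not increase. Applying (3) to $\hat q$ and $q_d$, then (2), proves the upper bound.

For the lower bound, first note that
$$\|\hat q-f\|^2=E_M(f)^2+\|\hat q-q^*\|^2.\tag{4}$$
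Next, the normal equations and (a) give $|\langle Y-\hat f,q\rangle_n|\le n^{-2}\|Y\|_n\|q\|_n$ for $q\in\Pi_d$. For forests, average this over the trees; for boosting, use the last tree. If $P$ is the empirical projection on $\Pi_d$, it follows that
$$\|P\varepsilon\|_n\le\|\hat f-f\|_n+n^{-2}\|Y\|_n\le2\|\hat q-q^*\|+\|q^*-f\|_n+2n^{-2}\|Y\|_n.$$
Given the inputs, $\|P\varepsilon\|_n^2$ has mean $\tilde\sigma^2\dim\Pi_d/n\ge cK/n$. Also $\mathbb E\|q^*-f\|_n^2=E_M(f)^2$. With (4), this yields $E_M(f)^2+K/n\le C\operatorname{Risk}(\hat f)+Cn^{-4}$. ∎

On a ball of $H^s(I)$ one has $E_M(f)=O(M^{-s})$. For $s>p/2$, the choice $K\asymp n^{p/(2s+p)}$ thus gives the minimax rate $n^{-2s/(2s+p)}$ [17], whatever the cuts. If $E_M(f)\asymp M^{-s}$, all three estimators have risk of exact order $K^{-2s/p}+K/n$. Aggregation and the splitting criterion then affect only the constant.

## 5 Conclusion

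Ensembles of Gaussian PR trees with $K$ leaves stay in a fixed linear model of nearly $K$ dimensions. This protects boosting from overfitting, and also prevents it from making up for trees that are too small. For mixed trees, the model is polynomial regression, up to a constant factor in the degree.

The results are asymptotic in fixed dimension, and the logarithmic powers are large. They concern exact least squares with $\sigma$ bounded away from zero, and do not exclude useful gains at moderate sample sizes. For $p\ge2$, Theorems 4 and 5 cover the unconstrained greedy tree only when it is mixed. Bayesian sums of PR trees are not treated.

## A Technical lemmas

### A.1 Classical inequalities

Let $|g|_r$ be the supremum of $|g|$ on the complex polydisc of radius $r$ about $0$, and $J_Mg$ its Taylor polynomial in $\Pi_M$. Put $\omega_j(t)=e^{-t^2/2\sigma_j^2}$, $\omega(x)=\prod_j\omega_j(x_j)$ and $\sigma^2\partial=(\sigma_j^2\partial_j)_j$. Then
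$$\phi_\sigma(x-z)=\phi_\sigma(x)\,\omega(z)\exp\Big(\sum_jz_jx_j/\sigma_j^2\Big).\tag{5}$$
For $M\ge1$ and $Q\in\Pi_M$, we use four facts.

**(F1)** Legendre expansion and Markov's inequality give
$$\sum_\alpha|Q_\alpha|2^{|\alpha|}\le C^M\|Q\|,\qquad\|Q\|_\infty\le CM^p\|Q\|,\qquad\|\partial_jQ\|_\infty\le2M^2\|Q\|_\infty.$$

**(F2)** By the Remez inequality [6], the set $\{|Q|<(\delta/4p)^{pM}\|Q\|_\infty\}$ has Lebesgue measure at most $\delta$ in a unit cube of dimension at most $p$.

**(F3)** If $g$ is entire and $|g|_r\le e^{Cr^2}$ for $r\ge1$, Cauchy's estimate at radius $\sqrt M$ gives $|g-J_Mg|_2\le(C'/M)^{M/2}$. This applies to $\omega$ and $1/\omega$. It also applies to $v/\|\gamma\|_\infty$ for a PR tree $v$ with weights $\gamma$, since $\int|\phi_\sigma(u-z)|\,du\le e^{C|\operatorname{Im}z|^2}$.

**(F4)** If $g=\sum_zc_z\phi_\sigma(\cdot-z)$, then (5), (F1) and Cauchy's estimate give
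$$\Big|\sum_zc_z\omega(z)Q(z)\Big|=\big|Q(\sigma^2\partial)(g/\phi_\sigma)(0)\big|\le(CM)^{pM}\|Q\|_\infty|g|_1.$$

### A.2 Cuts of data trees

**Lemma 1.** *Let $\mathcal B\subset[0,1]^k$ be measurable. The probability that some data tree has $k$ distinct nodes whose cuts form a vector in $\mathcal B$ is at most $n^{3k}\operatorname{Leb}(\mathcal B)$.*

**Proof.** Join the two observations defining each cut by an edge. This graph has no cycle. Otherwise, take an edge of the cycle whose node has least depth. It would be the only edge of the cycle with exactly one end in the left child of that node, which is impossible.

For a fixed acyclic list of $k$ edges with directions, order the edges so that each introduces a new observation. The joint density of the midpoints is then at most $(2\rho_+)^k$. There are at most $(pn^2)^k$ lists. ∎

In particular, with high probability, the cuts of any two nodes of a data tree differ by at least $n^{-10}$. We work on this event from now on.

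**Lemma 2.** *Let $v$ be a PR tree with weights $\gamma$ on a data tree with $K$ leaves.*

*(i) $\|\gamma\|_\infty\le n^{CK}|v|_2$.*

*(ii) If $\|\gamma\|_\infty\le n^{C_1H}|v|_2$ and $H\ge n^{\kappa/p}$, then $|v-J_Mv|_2\le n^{-H}\|v\|$ for $M=\lceil C_2H\rceil$, where $C_2$ depends on $C_1$.*

**Proof.** (i) Let $\Phi$ be the normal distribution function. In one variable, write $v=c_0+\sum_tc_t\Phi((x-t)/\sigma)$, with $t$ ranging over the cuts. Apply (F4) to $v'$ and to the Lagrange polynomials of the cuts, whose norms are at most $n^{10K}$. This bounds each $c_t$, and then $c_0$, by $n^{CK}|v|_2$. In $p$ variables, expand $v$ in products of these functions and apply this bound to one variable at a time. Each leaf weight is a sum of at most $K^p$ of the coefficients.

(ii) By (F3), $|v-J_Mv|_2\le\xi|v|_2$ with $\xi=n^{C_1H}(C/M)^{M/2}$. By (F1),
$$|v|_2\le C^M\|v\|+(C^M+1)\xi|v|_2.$$
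For $C_2$ large, $(C^M+1)\xi\le n^{-H}/2$. Hence $|v|_2\le2C^M\|v\|$, and the claim follows. ∎

### A.3 Isolating a vertex

For a nonempty $S\subset\{1,\dots,p\}$, an *$S$-vertex* is a point of $[0,1]^S$ obtained from the region of a node by choosing a finite face in each direction of $S$. Its coordinates are cuts of nodes on one path. If $w$ is the lowest of these nodes, the other coordinates are faces of the region of $w$. Thus each node is the lowest node of at most $2^p$ $S$-vertices, and there are at most $2^pK$ of them. The projection of an $S$-vertex on a nonempty $S'\subset S$ is an $S'$-vertex.

A *flat* is a subset of the cube obtained by fixing some coordinates. A polynomial *isolates* $z$ in $Z$ if it equals $1$ at $z$ and $0$ on $Z\setminus\{z\}$.

**Lemma 3.** *Fix $C_1\ge1$. With high probability, the following holds for all data trees, $\emptyset\ne A\subset S$, $k\ge1$, integers $1\le M\le n^2$ and $\beta>0$.*

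*Let $Z$ be a set of at most $C_1k$ $S$-vertices. Let $z_1,\dots,z_k\in Z$ be such that no two agree in a coordinate of $A$, and let $F_i$ be the flat through $z_i$ with free coordinates $A$. Suppose that for each $i$, some $Q\in\Pi_M$ with $\|Q\|_\infty\le1$ vanishes on $Z$ and has $\sup_{F_i}|Q|\ge\beta$.*

*Then some $z_i$ is isolated in $Z$ by a polynomial in $\Pi_{2M+C}$ of supremum norm at most $\beta^{-2}n^{CM}$, where $C$ depends on $C_1$.*

**Proof.** Let $Z_i$ be the points of $Z$ that agree with $z_i$ in some coordinate of $A$. Each point belongs to at most $p$ of these sets. At least $k/2$ of the sets therefore have size at most $2pC_1$, and each of those meets at most $2p^2C_1$ sets. After relabeling, we obtain disjoint sets $Z_1,\dots,Z_h$ of size at most $2pC_1$, with $h\ge k/(4p^2C_1)$. Let $Z_0$ be the rest of $Z$.

The *pattern* records $S$, $A$, $M$, this partition with its marked points, and which coordinates of the points coincide. For given $k$ there are at most $n^{Ck}$ patterns, each involving at most $pC_1k$ distinct cuts.

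Fix a pattern and let these cuts be independent and uniform on $[0,1]$. Condition on all of them except the $A$-coordinates of $z_1,\dots,z_h$. Then $Z_0$ and $F_1,\dots,F_h$ are fixed, the $z_i$ are independent and uniform on the $F_i$, and $Z_i$ is a function of $z_i$.

Let $Q_i^-$ maximize $\sup_{F_i}|Q|$ over the $Q\in\Pi_M$ with $\|Q\|_\infty\le1$ that vanish on $Z_0\cup\dots\cup Z_{i-1}$. Define $Q_i^+$ in the same way from $Z_{i+1}\cup\dots\cup Z_h$. Choose them as measurable functions of these points and of $F_i$. Call $i$ *bad* for a sign $\pm$ if
$$|Q_i^\pm(z_i)|<(\delta/4p)^{pM}\sup_{F_i}|Q_i^\pm|.$$
Reveal the $z_i$ in increasing order for the sign $-$, and in decreasing order for the sign $+$. By (F2), each index is bad with conditional probability at most $\delta$. If every index is bad for some sign, half of them are bad for the same sign. This has probability at most $2^{h+1}\delta^{h/2}$.

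Take $\delta=n^{-C}$ with $C$ large. By Lemma 1 and a union bound over patterns, this occurs in some data tree with probability at most $n^{-4k}$. We sum this bound over $k$.

Otherwise, some $i$ is bad for neither sign. The product $Q_i^-Q_i^+$ vanishes on $Z\setminus Z_i$ and has modulus at least $\beta^2n^{-CM}$ at $z_i$. For each other point of $Z_i$, multiply by a linear factor in a coordinate where that point differs from $z_i$. These differences are at least $n^{-10}$. Normalizing at $z_i$ ends the proof. ∎

## B Proof of Theorem 1

We first interpolate on sets of vertices that have no crowded flat. This yields a polynomial of triangular form vanishing at all vertices, and hence a differential equation for the tree. That equation forces the Legendre coefficients outside the hyperbolic cross to be small.

### B.1 Interpolation on spread sets

For an integer $b\ge1$, a set is *$b$-spread* if every flat of dimension $i$, including the whole cube, contains at most $b^i$ of its points.

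**Proposition 1.** *With high probability, the following holds for every $b\le n^{3/2}$ and every $b$-spread set $U$ of $S$-vertices of a data tree. Every function $U\to[-1,1]$ is interpolated by some $Q\in\Pi_{Cb}$ with $\|Q\|_\infty\le\exp(b\lambda^{|S|})$.*

**Proof.** We use induction on $s=|S|$. For $s=1$, Lagrange interpolation gives the bound $bn^{10b}$. Let $s\ge2$ and $\Theta=\exp(3b\lambda^{s-1})$.

*Step 1: if $U_1\subset U_2\subset U$, $|U_1|=k\ge1$ and $|U_2|\le2k$, then some point of $U_1$ is isolated in $U_2$ by a polynomial in $\Pi_{Cb}$ of norm at most $\Theta$.*

Considering lowest nodes, we find a direction $j$ and a set $U_0\subset U_1$ of at least $k/(p2^p)$ points with distinct $j$th coordinates. Put $\beta=n^{-2}\exp(-b\lambda^{s-1})$ and $M=Cb$, with $C$ a large integer. Call $z\in U_0$ *usable* if some $Q\in\Pi_M$ with $\|Q\|_\infty\le1$ vanishes on $U_2$ and reaches $\beta$ in modulus on the line through $z$ in direction $j$.

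Suppose that the set $W$ of unusable points has more than $|U_0|/2$ elements. Project $W$ along direction $j$, and let $W'$ be a maximal $b$-spread subset of the projection. By maximality, each projected point lies in a flat of some dimension $i\ge0$ containing exactly $b^i$ points of $W'$. For each choice of free coordinates, there are at most $|W'|/b^i$ such flats. The preimage of each contains at most $b^{i+1}$ points of $W$. Therefore
$$b|W'|\ge2^{-p}|W|\ge k/(2p4^p).$$

By induction, $W'$ has Lagrange polynomials $\ell_y$ in the variables $S\setminus\{j\}$, of degree $O(b)$ and norm at most $\exp(b\lambda^{s-1})$. Consider
$$Q=\sum_{y\in W'}\ell_y\,q_y(u_j),\qquad\deg q_y\le p4^{p+1}b.$$
There are more than $2k$ parameters, so a nonzero choice vanishes on $U_2$. Normalize it by $\max_y\|q_y\|_\infty=1$. Then $\|Q\|_\infty\le1/\beta$, and $|Q|$ reaches $1$ on the line through some point of $W$. That point is usable, a contradiction.

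At least half of $U_0$ is thus usable. Lemma 3 with $A=\{j\}$ gives the claim, because $\beta^{-2}n^{Cb}\le\Theta$.

*Step 2: duality.* Let $(c_z)_{z\in U}$ have maximum modulus $1$, and put $\tau_i=(n^2\Theta)^{-i}$. The sets $\{z:|c_z|\ge\tau_i\}$ increase with $i$, and $|U|\le n^2/2$. For some $i\le2\log_2n$, the set at level $i+1$ is therefore at most twice as large as the set at level $i$. The polynomial given by Step 1 for this pair satisfies
$$\Big|\sum_zc_zQ(z)\Big|\ge\tau_i-|U|\,\tau_{i+1}\Theta\ge\tau_i/2.$$
By separation of convex sets, every function $U\to[-1,1]$ has an interpolant of norm at most $(n^2\Theta)^{1+2\log_2n}\le\exp(b\lambda^s)$. ∎

### B.2 A triangular equation for the vertices

**Proposition 2.** *On the event of Proposition 1, let $Z$ be the set of $S$-vertices of a data tree, where $S=\{1,\dots,s\}$ after any relabeling of the variables. Let $n^{3/2}\ge b_1\ge\dots\ge b_s\ge1$ be integers with $\prod_jb_j>|Z|$, and put $B_j=b_j\lambda^{p+3}$. There are polynomials $r_j(u_j,\dots,u_s)$ such that*
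$$\prod_{j=1}^s\big(u_j^{B_j}-r_j\big)=0\quad\text{on }Z.$$
*The degree of $r_j$ is at most $CB_j/\lambda$, and the moduli of its coefficients sum to at most $\exp(CB_j/\lambda)$.*

**Proof.** For $A\subset S$, an *$A$-fiber* is a class of points of $Z$ with the same projection on $A$. Call it *heavy* if it has at least $\prod_{i\in S\setminus A}b_i$ points. Every $S$-fiber is heavy, and the $\emptyset$-fiber is not. Assign to each $z\in Z$ an inclusion-minimal $A$ whose fiber through $z$ is heavy. Let $U_A$ be the projection on $A$ of the points assigned to $A$.

The set $U_A$ is $b_j$-spread for $j=\min A$. Indeed, consider a flat that fixes the coordinates $A'\subsetneq A$ and meets $U_A$. By minimality, the corresponding $A'$-fiber is not heavy. Each point of $U_A$ in the flat accounts for a separate heavy $A$-fiber inside it. There are thus fewer than $\prod_{i\in A\setminus A'}b_i\le b_j^{|A\setminus A'|}$ such points.

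Fix $j$. For each $A$ with $\min A=j$, Proposition 1 gives a polynomial $g_A$ in the variables of $A$ that equals $u_j^{B_j/\lambda}$ on $U_A$. Its degree is at most $Cb_j$, and by (F1) its coefficient sum is at most $\exp(B_j/\lambda^2)$.

With $y$ a new variable, divide $y^\lambda$ by the monic polynomial $\prod_{\min A=j}(y-g_A)$, whose degree in $y$ is at most $2^p$. The division takes at most $\lambda$ steps. Each step adds at most $Cb_j$ to the degree in $u$ and multiplies the coefficient sum by at most $\exp(CB_j/\lambda^2)$. Let $r_j$ be the remainder at $y=u_j^{B_j/\lambda}$. It obeys the stated bounds, and equals $u_j^{B_j}$ at every point assigned to a set with minimum $j$. ∎

### B.3 End of the proof

Let $\|v\|=1$. Lemma 2 with $H=n$ gives $|v-J_Mv|_2\le n^{-n}$ for some $M\le Cn$. Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, and $P_\alpha$ their products. In $\Pi_M$, the number of the $P_\alpha$ and their supremum norms are at most $n^C$, and the same holds in $\Gamma(K)$ for $K\le n$. It therefore suffices to prove
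$$\Big|\int_IvP_\alpha\Big|\le e^{-\lambda^4}\quad\text{when }\max_j\alpha_j\le M\text{ and }\prod_j(\alpha_j+1)>K\lambda^{p(2p+3)+1}.\tag{6}$$
(For $K>n$, the Legendre expansion of $v-J_Mv$ converges absolutely with sum $O(n^{-n})$, by its bound on the polydisc, so the same reduction applies.)

*Step 1: the differential equation.* Order the variables so that $\alpha_1\ge\dots\ge\alpha_p$. Put $b_j=\lfloor\alpha_j\lambda^{-p-3-j}\rfloor$ and $S=\{j:b_j\ge1\}=\{1,\dots,s\}$. Since $\alpha_j+1\le2\lambda^{2p+3}\max(b_j,1)$, we have $\prod_{j\in S}b_j>2^pK$. In particular $S\ne\emptyset$, and Proposition 2 applies. Moreover,
$$B_j\ge\lambda^4,\qquad\alpha_j\ge\lambda B_j,\qquad B_j\ge\lambda B_{j+1}\quad(j<s).$$

Let $w=\partial_1\cdots\partial_sv/\prod_{j\le s}\omega_j(x_j)$. Differentiating $\Psi_{\mathcal R}$ and using (5), $w$ is a combination of the functions $\exp(\sum_{j\le s}z_jx_j/\sigma_j^2)$ over the $S$-vertices $z$. Its coefficients depend only on $x_{s+1},\dots,x_p$. Hence
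$$\mathcal D_1\cdots\mathcal D_sw=0,\qquad\mathcal D_j=(\sigma_j^2\partial_j)^{B_j}-r_j(\sigma^2\partial).$$
Apply (F1) to $J_Mv$, Cauchy's estimate to $v-J_Mv$ and $1/\omega_j$, and then Leibniz's rule. This gives
$$\|\partial^\beta w\|_\infty\le n^{C(|\beta|+1)}\qquad(|\beta|\le n^2).\tag{7}$$

*Step 2: a bound in one variable.* Put $G_j(t)=\int_0^tP_{\alpha_j}$ and $\mathcal L_jg=-\int_0^1g\,\omega_jG_j\,dx_j$. The function $G_j$ is bounded by $1$, vanishes at $0$ and $1$, and is orthogonal to polynomials of degree at most $\alpha_j-2$.

Write $B=B_j$. Replace $g$ by its Taylor polynomial of degree $B-1$ in $x_j$, with error at most $\|\partial_j^Bg\|_\infty/B!$. Replace $\omega_j$ by $J_B\omega_j$, using (F3). The product of the two polynomials is orthogonal to $G_j$, so
$$\|\mathcal L_jg\|_\infty\le B^{-B/3}\big(\|g\|_\infty+\|\partial_j^Bg\|_\infty\big).\tag{8}$$

*Step 3: eliminating the variables.* Define
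$$g_j=\mathcal L_1\cdots\mathcal L_{j-1}\mathcal D_{j+1}\cdots\mathcal D_sw,\qquad h_j=\mathcal L_jg_j,\qquad h_0=0.$$
The operator $\mathcal D_j$ does not involve $x_1,\dots,x_{j-1}$, so $\mathcal D_jg_j=h_{j-1}$. By (7), Proposition 2 and $B_{j+1}\le B_j/\lambda$,
$$\|g_j\|_\infty+\|r_j(\sigma^2\partial)g_j\|_\infty\le n^{CB_j/\lambda}\le e^{B_j}.$$
If $\|h_{j-1}\|_\infty\le1$, the equation for $g_j$ gives $\|\partial_j^{B_j}g_j\|_\infty\le C^{B_j}$. Then (8) gives $\|h_j\|_\infty\le e^{-B_j}$. By induction, $\|h_s\|_\infty\le e^{-\lambda^4}$.

Integration by parts shows that $h_s=\int v\prod_{j\le s}P_{\alpha_j}(x_j)\,dx_1\cdots dx_s$. Integrating against the remaining Legendre polynomials proves (6). ∎

## C Proof of Theorem 4

### C.1 Proof of part (a)

We need a classical estimate of Cartan type, in the following form.

**Lemma 4.** *Let $r\ge16$, and let $F$ be holomorphic near the polydisc of radius $r$, with $|F|_r\le1$ and $\|F\|_\infty\ge\eta>0$. Put $\chi=2\log(1/\eta)/\log r$. For $\delta\in(0,1)$,*
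$$\operatorname{Leb}\{t\in I:|F(t)|<\eta^3(\delta/8)^\chi\}\le2p\chi\delta.$$

**Proof.** Let $t_0$ maximize $|F|$ on $I$, and put $h(z)=F(t_0+z(y-t_0))$ for $y\in\partial I$. By Jensen's formula, $h$ has at most $\chi$ zeros $z_i$ in $|z|\le2$. The function $h_1=h/\prod_i(z-z_i)$ is bounded by $1$ on $|z|\le3$, and $|h_1(0)|\ge\eta2^{-\chi}$. Harnack's inequality for $-\log|h_1|$ gives $|h_1|\ge\eta^38^{-\chi}$ on $|z|\le1$.

The exceptional $z\in[0,1]$ thus lie within $\delta$ of a zero, and have total length at most $2\chi\delta$. Integrate over the rays from $t_0$, on which the radial density is $pz^{p-1}\le p$. ∎

Let $d=\lfloor c_0N\rfloor$, with $c_0$ chosen below. Put $\varrho=n^{\kappa/4p}$, $\eta=n^{-(p+1)d}$ and $\nu=\lfloor K2^{-L-1}\rfloor$. Note that $\varrho^2\le d$.

*Step 1: regions with cuts of their own.* From the tree of internal nodes, repeatedly remove a full subtree whose longest downward path has exactly $L$ nodes, and record that path. Each removal deletes fewer than $2^L$ nodes, so we obtain $\nu$ disjoint paths. Number them in reverse order of removal.

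Let $\mathcal R_k$ be the region of a child of the last node of path $k$. In each direction $j$, it has a face $t_j^k$ cut on that path. The opposite face $a_j^k$ is infinite, or is a cut that does not appear in $t^k,\dots,t^\nu$.

*Step 2: a Hilbert space independent of $\sigma$.* In $\ell^2(\mathbb N_0\cup\{\pm\infty\})$, put $e(u)=((u/\varrho)^i)_{i\ge0}$ for $u\in[0,1]$, and let $e(\pm\infty)$ be the two remaining basis vectors. In the $p$-fold tensor product, set
$$\psi_k=\bigotimes_j\big(e(t_j^k)-e(a_j^k)\big),$$
which has norm at most $3^p$. Call a vector $w$ *visible* if its norm is at most $1$ and $|w_\alpha|\ge\eta$ for some $\alpha\in\{1,\dots,d+1\}^p$. We claim that, with high probability, no visible vector is orthogonal to all the $\psi_k$.

For visible $w$ and any $a$, let $F(t)=\langle w,\bigotimes_j(e(t_j)-e(a_j))\rangle$. Then $|F|_{\varrho/2}\le3^p$. Its coefficient of $t^\alpha$ is $w_\alpha\varrho^{-|\alpha|}$, of modulus at least $n^{-Cd}$. Truncating $F$ at a degree equal to a large multiple of $d$ and using (F1) gives $\|F\|_\infty\ge n^{-C'd}$. By Lemma 4, there is $\epsilon=n^{-C''d}$ such that
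$$\operatorname{Leb}\{t:|F(t)|<\epsilon\}\le n^{-20p}.\tag{9}$$

By truncation, all the $\psi_k$ lie within $\epsilon^2$ of a fixed space of dimension $D\le(Cd)^p$. These constants do not depend on $c_0$, so we can choose $c_0$ with $3D\le\nu/2$.

Fewer than $3D$ of the $\psi_k$ can be at distance $\epsilon$ or more from the span of their predecessors. We use a volume argument, as for reduced bases [9]. The volume spanned by $3D$ such vectors is at least $\epsilon^{3D}$. As a product of singular values, it is at most $(3^p\sqrt{3D})^D(\sqrt{3D}\,\epsilon^2)^{2D}$, which is smaller.

Now fix the pattern of coincidences and infinite values among the faces. There are at most $n^{2p\nu}$ patterns, each involving at most $2p\nu$ cuts. Let these cuts be independent and uniform, and reveal $t^1,\dots,t^\nu$ last, in this order. Consider the event that some visible vector is orthogonal to $\psi_1,\dots,\psi_{k-1}$ while $\psi_k$ is at distance less than $\epsilon$ from their span. By (9), its conditional probability is at most $n^{-20p}$.

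If the claim fails, at least $\nu/2$ of these events occur. By Lemma 1, the claim fails for some data tree with $K$ leaves with probability at most
$$n^{2p\nu}\,n^{6p\nu}\,2^\nu\,n^{-10p\nu}\le n^{-\nu}.$$
Summing over $K\ge n^\kappa$ proves the claim.

*Step 3: duality.* Let $\pi$ be a signed measure on $I$, of total variation at most $1$, that annihilates $V(T,\sigma)$. Put
$$G(u)=\int\prod_j\Phi\big((u_j-x_j)/\sigma_j\big)\,d\pi(x).$$
Expand each factor in powers of $u_j/\varrho$, and record its values $0$ and $1$ at $\mp\infty$. This gives $G(u)=\langle w,\bigotimes_je(u_j)\rangle$ for a vector $w$ of norm at most $e^{C\varrho^2}\le e^{Cd}$, by Cauchy's estimate.

We have $\langle w,\psi_k\rangle=\pm\pi(\Psi_{\mathcal R_k})=0$, so $e^{-Cd}w$ is not visible. The Taylor coefficients of $\partial_1\cdots\partial_pG=\phi_\sigma*\pi$ with indices in $\{0,\dots,d\}^p$ are therefore at most $C^d\eta$. Divide by $\phi_\sigma$, whose reciprocal has summable Taylor coefficients, and use (5). For these indices,
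$$|\pi(x^\alpha\omega)|\le\alpha!\,C^d\eta\le C^dn^{-d}.$$

For $q\in\Pi_{d/2}$, let $q'=qJ_{\lfloor d/2\rfloor}(1/\omega)\in\Pi_d$. By (F1) and (F3),
$$|\pi(q)|\le\|q-\omega q'\|_\infty+|\pi(\omega q')|\le n^{-cN}\|q\|.$$
The Hahn–Banach theorem gives (a). ∎

### C.2 Proof of part (b)

By Lemma 2(ii), it suffices to show that
$$\|\gamma\|_\infty\le n^{CN}|v|_2.\tag{10}$$
For $p=1$ this is Lemma 2(i). Let $p\ge2$, and call the $\{1,\dots,p\}$-vertices simply vertices.

A vertex is a corner of both children of its lowest node. When a region is split, each of its corners passes to exactly one child. So each vertex $z$ is a corner of exactly two leaves $\mathcal R,\mathcal R'$, and
$$\partial_1\cdots\partial_pv=\sum_zc_z\phi_\sigma(\cdot-z),\qquad c_z=\pm(\gamma_{\mathcal R}-\gamma_{\mathcal R'}).$$

**Lemma 5.** *Let $H$ be a set of internal nodes of an $L$-mixed tree. Suppose that $|c_z|\le\tau$ for every vertex using no cut of $H$. Then at most $C(|H|+1)$ vertices have $|c_z|>2K\tau$. If $H=\emptyset$, then $\gamma$ is within $K\tau$ of weights that are constant on each region of depth $L+1$.*

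**Proof.** Call a vertex *free* if it uses no cut of $H$, and link the two leaves of every free vertex. Define $\gamma'$ by giving each connected class the weight of one of its members. Then $\|\gamma-\gamma'\|_\infty\le K\tau$. We show that the step function $\theta'$ with values $\gamma'$ is a combination of $C(|H|+1)$ indicators of regions. This gives the first claim, since its coefficients $c_z'$ vanish away from the corners of those regions, and $|c_z-c_z'|\le2K\tau$.

Let $H'$ be the set of nodes lying $0$ to $L$ generations below the root or a node of $H$. Thus $|H'|\le C(|H|+1)$. Call a node *quiet* if its subtree does not meet $H'$. The cut of a quiet internal node, with the most recent cuts in the other directions, forms a free vertex linking its two children. By induction from the leaves, $\theta'$ is constant on each quiet region. This proves the second claim.

At most $2|H'|$ nodes belong to $H'$ or have two non-quiet children. The remaining non-quiet nodes form at most $2|H'|$ paths. On such a path $w_1,\dots,w_h$, each $w_i$ has a quiet child, with value $y_i$, and a non-quiet child $w_{i+1}$. The path contributes $\sum_iy_i(\mathbf 1_{\mathcal R(w_i)}-\mathbf 1_{\mathcal R(w_{i+1})})$ to $\theta'$. It suffices to show that $y_i$ changes value a bounded number of times.

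Let $s_i\in\{\pm1,\dots,\pm p\}$ denote the side replaced when passing from $w_i$ to $w_{i+1}$, opposite sides having opposite signs. Call $l$ *exceptional* if $l\le L$ or if $s_l$ has not occurred earlier. There are at most $L+2p$ such indices.

For any other $l$, take the corner of $\mathcal R(w_l)$ lying on side $s_l$ and on the most recent face in each other direction. All its cuts are on the path, so it is free. Its lowest node is $w_i$, where $i$ is the last index before $l$ with $s_i\ne-s_l$. It links the quiet children of $w_i$ and $w_l$, so $y_l=y_i$.

Suppose that none of the last $L$ indices up to $l$ is exceptional. Let $a<l$ be the last index whose direction differs from that of $w_l$. Then $a>l-L$. By the preceding paragraph, each $l'\in(a,l]$ has $y_{l'}=y_i$ for some $i\in[a,l')$. Hence $y_a=\dots=y_l$. There are thus at most $L(L+2p)$ changes. ∎

Let $c_*=\max_z|c_z|$, and suppose first that $c_*>0$. For $\tau<c_*$, let $k(\tau)$ be the largest number of vertices with $|c_z|>\tau$ no two of which share a cut. Lemma 5, applied to the nodes of such a family, gives
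$$\#\{z:|c_z|>2K\tau\}\le C_2k(\tau).\tag{11}$$

Define $\tau_0=c_*/2$, $k_i=k(\tau_i)$ and $\tau_{i+1}=\tau_in^{-Ak_i^{1/p}}$, with a constant $A\ge3$ fixed below. Stop at the first $i$ with $k_{i+1}\le2k_i$. Up to that index the sequence more than doubles and stays below $K$, so $\tau_i\ge c_*n^{-CAN}$.

By (11), the set $Z=\{z:|c_z|>2K\tau_{i+1}\}$ has at most $2C_2k_i$ points. It contains $k_i$ vertices with $|c_z|>\tau_i$ that share no cut. By counting dimensions, a nonzero polynomial in $\Pi_{Ck_i^{1/p}}$ vanishes on $Z$.

Lemma 3, with all coordinates free and $\beta=1$, now gives $Q\in\Pi_{CN}$ isolating one of these $k_i$ vertices in $Z$. Its norm is at most $n^{C_3k_i^{1/p}}$, where $C_3$ does not depend on $A$. With $A=C_3+3$,
$$\Big|\sum_zc_z\omega(z)Q(z)\Big|\ge\tau_i\min_I\omega-2^{p+1}K^2\tau_{i+1}\|Q\|_\infty\ge c\tau_i.$$
By (F4) and Cauchy's estimate, $c_*\le n^{CN}|v|_2$. This also holds if $c_*=0$.

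Finally, apply Lemma 5 with $H=\emptyset$ and $\tau=c_*$. It gives weights $\gamma'$ on a data tree with at most $2^{L+1}$ leaves, with $\|\gamma-\gamma'\|_\infty\le Kc_*$. The corresponding PR tree $v'$ satisfies $|v'|_2\le|v|_2+CKc_*$. Lemma 2(i) gives $\|\gamma'\|_\infty\le n^C|v'|_2$, and (10) follows. ∎
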